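\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dr}{\operatorname{dr}}

\begin{document}

\title{Relative-Error Allocations for Heterogeneous Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded file is to be stored, within a budget $T$, on $n$ nodes that survive independently with probabilities $p_1,\dots,p_n$. The smallest possible probability of losing the file is often exponentially small in $n$. Earlier algorithms either minimize an upper bound on it or approximate it with additive error. We give a randomized algorithm that respects the budget exactly and comes within a \emph{factor} $1+\epsilon$ of this probability. Its running time is $2^{(B/\epsilon)^{O(1)}}$ times a fixed polynomial in the input length, where $B=2T/(1-\max_i p_i)$. It is therefore an efficient polynomial-time approximation scheme when $T$ is bounded and the $p_i$ are bounded away from $1$. We also determine the optimum within a factor $B^{O(1)}$. For bounded $B$ and under a non-lattice condition, we find its exact asymptotics and show that a closed-form allocation attains them.
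\end{abstract}

\section{Introduction}

Consider a file of unit size that is encoded with a maximum distance separable code and spread over $n$ nodes of unequal reliability. Node $i$ receives an amount $x_i\ge0$ of coded data, and the total may not exceed a budget $T>1$. The nodes survive independently with probabilities $1>p_1\ge\dots\ge p_n>0$. Let $Y_i$ be the indicator that node $i$ survives. The file is lost when less than one unit of data remains, which has probability
\[
P_e(x)=\PP\Big[\sum_{i=1}^n x_iY_i<1\Big].
\]

Storage systems are designed so that loss is rare. Two allocations with $P_e=10^{-4}$ and $P_e=10^{-12}$ are then very different, although their success probabilities almost agree. We therefore compare $P_e(x)$ with its minimum $P_e^*$ by their ratio. Our bounds depend on the parameter
\[
B=\frac{2T}{1-p_1},
\]
which stays bounded as $n$ grows if the budget and the reliability of the best node are fixed.

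The main result, Theorem~\ref{thm:main}, is a randomized algorithm that finds a feasible allocation with $P_e(x)\le(1+\epsilon)P_e^*$. It runs in time $2^{(B/\epsilon)^{O(1)}}$ times a fixed polynomial in the input length. On the way we determine $P_e^*$ within a factor $B^{O(1)}$ for every instance (Theorem~\ref{thm:order}). For bounded $B$, we determine it within a factor $1+o(1)$ when the shifted log-odds of the nodes are far from every lattice (Theorem~\ref{thm:exact}). The algorithm is correct on all instances, but we make no claim of polynomial time when $B$ is unrestricted.

\section{Optimization Problem}

The quantity $P_e^*$ is the value of
\[
Q1:\qquad \text{minimize}\ \ P_e(x)\qquad\text{subject to}\ \ \sum_{i=1}^n x_i\le T,\quad x\ge0 .
\]
The minimum is attained because $P_e$ takes finitely many values.

Leong, Dimakis and Ho \cite{LDH} studied the case of equal $p_i$. For unequal $p_i$, Ntranos, Caire and Dimakis \cite{NCD} proposed to minimize Hoeffding and Chernoff bounds. Their main theorem gives an allocation with $P_e\le e^{-2n(\bar p-1/T)^2}$ whenever the average $\bar p$ of the $p_i$ exceeds $1/T$. It does not compare this value with $P_e^*$.

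The strongest published guarantee for $Q1$ that we know of is due to Daskalakis, De, Diakonikolas, Moitra and Servedio \cite[Theorem~5]{DDDMS}. With $\gamma=\min\{p_n,1-p_1\}$, their randomized algorithm achieves $P_e\le P_e^*+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon,1/\gamma)}$ times a polynomial. When $P_e^*=e^{-\Omega(n)}$, turning this into a bounded ratio makes the time bound doubly exponential in $n$. The schemes of \cite{LY,De} for related stochastic problems also have additive error in the probability. Relative error is available for \emph{evaluating} a given allocation \cite{LS}.

Theorem~\ref{thm:main} implies an additive guarantee of the form in \cite{DDDMS}. If $\lfloor T\rfloor\ge\gamma^{-1}\ln(1/\epsilon)$, then storing full copies on $\min\{n,\lfloor T\rfloor\}$ nodes is within an additive $\epsilon$ of the optimum. Otherwise $B\le\mathrm{poly}(1/\epsilon,1/\gamma)$.

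It is convenient to remove the budget constraint. Put $\theta=1/T$ and $X_i=Y_i-\theta$. For a nonzero vector $w\ge0$, the allocation $Tw/\|w\|_1$ uses exactly the budget and fails with probability
\[
F(w)=\PP[w\cdot X<0].
\]
Unused budget never helps, so $P_e^*$ is the minimum of $F$ over nonzero $w\ge0$.

In this form $P_e^*$ is a one-sided version of the half-space depth of a product measure. Depth has been compared with Chernoff bounds in the study of random polytopes \cite{DFM,GGM}. In particular, Brazitikos and Pafis \cite[Theorem~2.2]{BP} obtain a prefactor of order $n^{-1/2}$ for identically distributed coordinates and points near the mean. Theorem~\ref{thm:order} is an estimate of the same kind, proved by the same change of measure. For the algorithm we need two further facts: an optimal $w$ lies within distance $B^{O(1)}$ of a known vector, and a nearly optimal $w$ lies in a computable subspace whose dimension does not depend on $n$.

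Throughout, $q=1-p_1$ and $L=\ln B$. The norm $\|\cdot\|$ is Euclidean, and $w_J$ is $w$ with the coordinates outside $J$ set to zero. All constants in $O(\cdot)$ are absolute and effective. We write $a=b\pm\delta$ for $|a-b|\le\delta$.

\section{The Order of the Optimal Failure Probability}

\subsection{Exponential Tilting}

For $t\in\mathbb R^n$ let $M(t)=\EE e^{-t\cdot X}$, and let $\PP_t$ have density $e^{-t\cdot X}/M(t)$ with respect to $\PP$. Under $\PP_t$ the $Y_i$ are independent, with means $\pi_i(t_i)$ and variances $v_i(t_i)$, where
\[
\pi_i(y)=\frac{p_ie^{-y}}{1-p_i+p_ie^{-y}},\qquad v_i=\pi_i(1-\pi_i).
\]
With $\psi(y)=e^y\mathbf 1\{y<0\}$ we have
\begin{equation}\label{eq:tilt}
F(t)=M(t)\,\EE_t\psi(t\cdot X).
\end{equation}
The function $\Lambda_i(y)=\ln\EE e^{-yX_i}$ satisfies
\begin{equation}\label{eq:der}
\Lambda_i'=\theta-\pi_i,\qquad \Lambda_i''=v_i\le\tfrac14,\qquad |v_i'|\le v_i .
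\end{equation}
Hence the minimum of $M$ over $t\ge0$ is $M(\lambda)=e^{-D}$, where
\[
\lambda_i=\max\Big\{0,\ \ln\frac{p_i(T-1)}{1-p_i}\Big\},\qquad
D=\sum_{i:\,p_i>\theta}\Big(\theta\ln\frac{\theta}{p_i}+(1-\theta)\ln\frac{1-\theta}{1-p_i}\Big).
\]
This is the Chernoff bound of \cite{NCD}, minimized jointly over the allocation and the free parameter. If $T=2$ and all $p_i>1/2$, then $\lambda$ gives the closed-form allocation of that paper.

Note that $0\le\lambda_i\le L$ and $\pi_i(\lambda_i)=\min\{p_i,\theta\}$. In particular,
\begin{equation}\label{eq:var}
v_i(\lambda_i)\ge\theta q/2=1/B\qquad\text{if }p_i\ge\theta/2 .
\end{equation}
We set
\[
\mu_i=\max\{0,\theta-p_i\},\quad V=\theta(1-\theta)\|\lambda\|^2,\quad \beta=\frac1{1+\|\lambda\|},\quad \Delta(t)=D+\ln M(t).
\]
Thus $\mu_i=\Lambda_i'(\lambda_i)$ and $\mu_i\lambda_i=0$. Also $\Delta(t)=\sum_i\Delta_i(t_i)$, where $\Delta_i(y)=\Lambda_i(y)-\Lambda_i(\lambda_i)$ is nonnegative for $y\ge0$. Call $t\ge0$ \emph{centered} if $\EE_t[t\cdot X]=0$. The vector $\lambda$ is centered.

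\begin{lemma}\label{lem:tilt}
Every $t\ge0$ satisfies $\mu\cdot t\le\Delta(t)$ and $\|t-\lambda\|\le B\Delta(t)+2$. If $t$ is centered, then $\sum_i v_i(t_i)t_i^2/(2+t_i)\le D$. The numbers $\sqrt{1+D}$, $1+\sqrt V$ and $1/\beta$ agree within a factor $B^{O(1)}$.
\end{lemma}

\begin{proof}
Convexity gives $\Delta_i(t_i)\ge\mu_it_i$. Let $u=t-\lambda$. We use the inequality $y-1+e^{-y}\ge y^2/(2+y)$ for $y\ge0$. If $p_i\ge\theta/2$, then $v_i(\lambda_i+y)\ge e^{-|y|}/B$ by \eqref{eq:der} and \eqref{eq:var}, and two integrations give
\[
\Delta_i(t_i)\ge\frac{u_i^2}{B(2+|u_i|)}.
\]
If $p_i<\theta/2$, the same bound follows from $\mu_i\ge1/B$ and $u_i=t_i$. Summing gives $B\Delta(t)\ge\|u\|^2/(2+\|u\|)\ge\|u\|-2$.

For centered $t$ we have $\sum_it_i\Lambda_i'(t_i)=0$. Since $v_i(y)\ge e^{y-t_i}v_i(t_i)$ on $[0,t_i]$,
\[
D\ge-\ln M(t)=\sum_i\int_0^{t_i}y\,v_i(y)\,dy\ge\sum_i\frac{v_i(t_i)t_i^2}{2+t_i}.
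\]
At $t=\lambda$ the first inequality is an equality, so $V/(2+L)\le D\le\|\lambda\|^2/8$. Finally, $\|\lambda\|^2\le BV$ by \eqref{eq:var}.
\end{proof}

\subsection{Lower Bounding the Objective Function}

We use two known results on independent random variables. By the Berry--Esseen theorem \cite{Shev}, a sum of variance $\sigma^2$ whose terms have mean zero and absolute value at most $W$ gives every interval its Gaussian probability, up to an error $2W/\sigma$. Feige's inequality \cite{Feige} states that a sum $S$ of nonnegative terms, each with mean at most $a>0$, satisfies $\PP[S<\EE S+a]\ge1/13$.

\begin{lemma}\label{lem:sums}
Let $U=\sum_ia_i(Y_i-\pi_i)$ have variance $\sigma^2$, where the $Y_i$ are independent Bernoulli$(\pi_i)$ variables, $0\le a_i\le W$ and $W\ge1$.

(a) Every interval of length $1$ has probability $O(W/(1+\sigma))$, and $\sup_y\EE\psi(U+y)=O(W/(1+\sigma))$.

(b) If $0<\pi_i\le1-q$ for all $i$ and some $a_i>0$, then $\PP[U<0]\ge q/13$ and $\EE\psi(U)\ge qe^{-O(W)}/(1+\sigma)$.
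\end{lemma}

\begin{proof}
(a) By Berry--Esseen, the probability is at most $\min\{1,(1+2W)/\sigma\}$. Summing over unit intervals gives the bound for $\psi$.

(b) Let $j$ maximize $a_j\pi_j$, and let $U'$ be $U$ without its $j$th term. Feige's inequality gives $\PP[U'<a_j\pi_j]\ge1/13$. This event and the independent event $Y_j=0$ together imply $U<0$, which proves the first claim. If $\sigma<15W$, then $\PP[U'<-90W]\le1/36$ by Chebyshev's inequality, so $\PP[-91W\le U<0]\ge q/21$. If $\sigma\ge15W$, then Berry--Esseen gives $\PP[-15W\le U<0]\ge W/\sigma$, because the standard normal density exceeds $1/5$ on $[-1,0]$.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $w\ge0$ be nonzero, and let $t$ minimize $M$ on the ray $\{sw:s\ge0\}$. Then $t$ is centered and
\[
F(w)\ge B^{-O(1)}\,\frac{e^{-D+\Delta(t)/2}}{\sqrt{1+D}} .
\]
\end{lemma}

\begin{proof}
The minimum exists because $M(sw)\to\infty$ as $s\to\infty$. If $t=0$, then $\EE[w\cdot X]\le0$, so $F(w)\ge q/13$ by Lemma~\ref{lem:sums}(b). This suffices, since $\Delta(0)=D$.

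Otherwise $t$ is centered by stationarity, and $F(w)=F(t)$. Write $\pi_i=\pi_i(t_i)$, $W=2L+5$ and $H=\{i:t_i>W\}$. We have $\pi_i(y)\le e^{-y}/q=\theta Be^{-y}/2$, so $\Lambda_i'\ge\theta/2$ on $[L,\infty)$. For $i\in H$ it follows that $\Delta_i(t_i)\ge\theta t_i/4$ and $\pi_i\le\theta/200$. Therefore
\[
(1-\pi_i)e^{-\pi_it_i}\ge e^{-2\pi_it_i}\ge e^{-\Delta_i(t_i)/2}\qquad(i\in H).
\]
Let $U=\sum_{i\notin H}t_i(Y_i-\pi_i)$. When all nodes of $H$ fail, $t\cdot X=U-\sum_{i\in H}\pi_it_i$. Since $\psi(U-y)\ge e^{-y}\psi(U)$ for $y\ge0$, equation \eqref{eq:tilt} gives
\[
F(t)\ge e^{-D+\Delta(t)}\,e^{-\Delta(t)/2}\,\EE_t\psi(U).
\]
If $U$ is identically zero, then $H\ne\emptyset$ and the same argument applies with the last factor replaced by $1$. If not, we apply Lemma~\ref{lem:sums}(b), using that $U$ has variance at most $(2+W)D$ by Lemma~\ref{lem:tilt}.
\end{proof}

\subsection{A Closed-Form Allocation}

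\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that every instance satisfies
\[
B^{-C}\frac{e^{-D}}{\sqrt{1+D}}\le P_e^*\le B^{C}\frac{e^{-D}}{\sqrt{1+D}} .
\]
If $p_1>1/T$, the allocation $T\lambda/\|\lambda\|_1$ meets the upper bound.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:converse}. If $\lambda=0$, then $D=0$ and the upper bound is trivial. Otherwise \eqref{eq:tilt} and Lemma~\ref{lem:sums}(a) give $F(\lambda)\le e^{-D}\,O(1+L)/(1+\sqrt V)$, and Lemma~\ref{lem:tilt} finishes the proof.
\end{proof}

Pinsker's inequality and convexity give $D\ge2n(\bar p-1/T)^2$ when $\bar p>1/T$. So the exponent $D$ is at least that of \cite{NCD}. It grows linearly as soon as a fixed fraction of the $p_i$ exceed $1/T$ by a fixed amount.

The term $\Delta(t)/2$ in Lemma~\ref{lem:converse} also locates the optimum.

\begin{corollary}\label{cor:opt}
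There is a nonzero vector $w_1^*\ge\dots\ge w_n^*\ge0$ with
\[
F(w^*)=P_e^*,\qquad M(w^*)\le B^{O(1)}e^{-D},\qquad\|w^*-\lambda\|\le B^{O(1)},
\]
such that either $w^*$ is centered or $\|w^*\|_1=1$.
\end{corollary}

\begin{proof}
If $p_i\ge p_j$, the outcome $(Y_i,Y_j)=(1,0)$ is at least as likely as $(0,1)$. Giving node $i$ the larger of the two weights therefore cannot increase $F$, so some optimal $w$ is non-increasing. Its vector $t$ from Lemma~\ref{lem:converse} has $\Delta(t)=O(L)$, by Theorem~\ref{thm:order}. If $t\ne0$, take $w^*=t$. If $t=0$, then $D=O(L)$, and we take $w^*=w/\|w\|_1$, for which $M(w^*)\le e$. The distance bound follows from Lemma~\ref{lem:tilt}.
\end{proof}

Since $P_e^*$ is of order $\beta e^{-D}$, all later error terms must carry the factor $\beta$. The next lemma supplies it.

\begin{lemma}\label{lem:conc}
Let $R\ge B$, and let $t\in\mathbb R^n$ and $w\ge0$ be within distance $R$ of $\lambda$. Suppose $\|\lambda_J\|\ge\|\lambda\|/2-R$. Then for every $y$, both $\PP_t[y\le w_J\cdot X\le y+1]$ and $\EE_t\psi(w_J\cdot X+y)$ are at most $R^{O(1)}\beta$.
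\end{lemma}

\begin{proof}
Let $G=\{i:\lambda_i>0,\ |t_i-\lambda_i|\le1\}$. At most $\|t-\lambda\|^2$ nodes outside $G$ have $\lambda_i>0$. Together with \eqref{eq:der} and \eqref{eq:var}, this gives
\begin{equation}\label{eq:G}
v_i(t_i)\ge\frac1{eB}\quad(i\in G),\qquad\|\lambda_{G^c}\|\le L\|t-\lambda\| .
\end{equation}
So the standard deviation $\sigma$ of $w_J\cdot X$ under $\PP_t$ satisfies $\sqrt{eB}\,\sigma\ge\|w_{J\cap G}\|\ge\|\lambda\|/2-(L+2)R$. Apply Lemma~\ref{lem:sums}(a) with $W=L+R$.
\end{proof}

\section{The Exact Prefactor Away from Lattices}

\subsection{Two Fourier Estimates}

Both estimates are standard. We write $\hat\nu(\xi)=\int e^{\ii\xi y}\,d\nu(y)$.

\begin{lemma}\label{lem:char}
Let the $Y_i$ be independent Bernoulli variables with means $\pi_i$ and variances $v_i$, and let $\phi=\EE\exp(\ii\sum_ib_i(Y_i-\pi_i))$. Then $|\phi|\le\exp(-\sum_iv_i(1-\cos b_i))$. If all $|b_i|\le b\le4$ and $Q=\sum_iv_ib_i^2$, then $|\phi-e^{-Q/2}|=O(b\,e^{-Q/20})$.
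\end{lemma}

\begin{proof}
The $i$th factor $\phi_i$ has $|\phi_i|^2=1-2v_i(1-\cos b_i)$, which gives the first bound. For $|b_i|\le4$ we have $1-\cos b_i\ge b_i^2/10$, $v_ib_i^2\le4$ and $|\phi_i-e^{-v_ib_i^2/2}|=O(v_i|b_i|^3)$. Replacing the factors one at a time gives the error $O(bQe^{-Q/10})$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\nu,\nu_0$ be finite measures on $\mathbb R$, and let $\nu_0$ have a density bounded by $m_0$. For every bounded interval $A$ and every $\Xi\ge1$,
\[
|\nu(A)-\nu_0(A)|\le\frac{2\pi m_0}{\Xi}+(1+|A|)\int_{-\Xi}^{\Xi}|\hat\nu-\hat\nu_0|\,d\xi .
\]
\end{lemma}

\begin{proof}
Selberg's construction \cite{Vaaler} gives continuous integrable functions $f_-\le\mathbf 1_A\le f_+$ with $\int|f_\pm-\mathbf 1_A|=2\pi/\Xi$, whose Fourier transforms vanish outside $[-\Xi,\Xi]$. These transforms are bounded by $|A|+2\pi/\Xi$. Integrate $f_\pm$ against $\nu-\nu_0$ and use Fourier inversion.
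\end{proof}

\subsection{Asymptotic Optimality of the Closed Form}

\begin{definition}
An instance is \emph{$K$-nonlattice} if $\dist(\lambda,h\mathbb Z^n)\ge K$ for all real $h\ge1/K$. A \emph{rounding} of $\lambda$ is a vector $\hat\lambda\ge0$ with $\lambda_i-1/n\le\hat\lambda_i\le\lambda_i$ for all $i$.
\end{definition}

For a single weight vector, the prefactor below is the classical one of Bahadur and Rao \cite{BR}. The theorem says that no other allocation improves on it.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ such that, for every $K$-nonlattice instance with $K\ge B^C$ and every rounding $\hat\lambda$, both $P_e^*$ and $F(\hat\lambda)$ equal
\[
\Big(1\pm\frac{B^C}{K}\Big)\frac{e^{-D}}{\sqrt{2\pi V}} .
\]
\end{theorem}

\begin{proof}
Since $0\in h\mathbb Z^n$, we have $K\le\|\lambda\|\le L\sqrt n$. For large $C$ this excludes $\|w^*\|_1=1$, so $w^*$ is centered. Also $M(w^*)\ge e^{-D}$, while $M(\hat\lambda)\le e^{-D+1/(8n)}$ by \eqref{eq:der}. As $F(w^*)\le F(\hat\lambda)$, it is enough by \eqref{eq:tilt} to prove
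\begin{equation}\label{eq:local}
\EE_t\psi(t\cdot X)=\frac{1\pm B^{O(1)}/K}{\sqrt{2\pi V}}\qquad\text{for }t\in\{w^*,\hat\lambda\}.
\end{equation}

In both cases $\|t-\lambda\|\le B^{O(1)}$, so $W=1+\|t\|_\infty\le B^{O(1)}$. The mean of $t\cdot X$ under $\PP_t$ is at most $L$ in absolute value. Let $\sigma^2=\sum_iv_i(t_i)t_i^2$ be its variance. Since $|(\sqrt{v_i})'|\le1/4$, the triangle inequality gives $|\sigma-\sqrt V|\le(1+L)\|t-\lambda\|$. With $\sqrt V\ge K/\sqrt B$, this yields $\sigma=(1\pm B^{O(1)}/K)\sqrt V$.

Let $\phi$ be the characteristic function of $t\cdot X$ minus its mean, under $\PP_t$. By Lemma~\ref{lem:char}, the integral of $|\phi(\xi)-e^{-\sigma^2\xi^2/2}|$ over $|\xi|\le1/W$ is $O(W/\sigma^2)$. So is the integral of $e^{-\sigma^2\xi^2/2}$ over $|\xi|>1/W$.

For the other frequencies we use $|\phi|\le e^{-\Psi}$, where $\Psi(\xi)=2\sum_iv_i(t_i)\sin^2(\xi t_i/2)$. Let $1/W\le|\xi|\le K$ and $h=2\pi/|\xi|$. By \eqref{eq:G} and the hypothesis, for large $C$,
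\[
\Psi(\xi)\ge\frac{\xi^2}{10eB}\dist(t_G,h\mathbb Z^n)^2\ge\frac{\big(K-(L+1)\|t-\lambda\|\big)^2}{10eBW^2}\ge2K .
\]
Now take any closed interval of length $1/W$, and let $\xi_0$ minimize $\Psi$ on it. The function $\sqrt\Psi$ is even and subadditive, so on this interval $4\Psi(\xi)\ge\Psi(\xi-\xi_0)\ge\sigma^2(\xi-\xi_0)^2/10$. Hence $e^{-\Psi/2}$ has integral $O(1/\sigma)$ there. It follows that the integral of $|\phi|$ over $1/W\le|\xi|\le K$ is $O(KWe^{-K}/\sigma)$.

Lemma~\ref{lem:smooth} with $\Xi=K$ now shows that $\PP_t[-y\le t\cdot X<0]$ differs from its Gaussian value by at most $(1+y)B^{O(1)}/(K\sigma)$. We integrate this using $\psi(s)=\int_0^\infty e^{-y}\mathbf 1\{-y\le s<0\}\,dy$. The Gaussian expectation of $\psi$ is $(1+O((1+L^2)/\sigma^2))/(\sigma\sqrt{2\pi})$, and \eqref{eq:local} follows.
\end{proof}

\section{A Subspace of Near-Optimal Allocations}\label{sec:sub}

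Near a lattice, the outcomes with $w\cdot X=0$ can carry probability comparable to $P_e^*$. An arbitrarily small change of $w$ can then alter $F$ by a constant factor, so we do not round $w^*$ to a grid. We move it into a low-dimensional subspace. From now on the input is rational and $0<\epsilon\le1/10$.

\subsection{Reduction to Few Classes of Nodes}

First we discard the nodes with $p_i<\epsilon\theta$. Write $w=w'+w''$, with $w''$ supported on these nodes and $w'$ on the others. If $w''\ne0$, Markov's inequality gives $\PP[w''\cdot X\ge0]\le\epsilon$. By independence, $F(w)\ge(1-\epsilon)F(w')$ if $w'\ne0$, and $F(w)\ge1-\epsilon$ if $w'=0$. Discarding therefore costs a factor of at most $1/(1-\epsilon)$. If no node remains, every allocation is within this factor. Otherwise $B$ is unchanged, and we assume from now on that all $p_i\ge\epsilon\theta$.

Compute a non-increasing rounding $\hat\lambda$ with entries in $\frac1{2n}\mathbb Z$. Let $K=\lceil B^C/\epsilon\rceil$, with $C\ge1$ from Theorem~\ref{thm:exact}. For each multiple $h$ of $1/(nK)$ in $[1/K,2B]$, round the entries of $\hat\lambda$ to the nearest multiple of $h$, breaking ties downward. Call the result $\ell$, and test whether $\|\hat\lambda-\ell\|\le2K$.

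If all tests fail, the instance is $K$-nonlattice. Indeed, suppose that $\|\lambda-ha\|<K$, where $h\ge1/K$ and $ha$ is a nearest point of $h\mathbb Z^n$. Then $0\le ha_i\le2L$. If $h>2L$, then $a=0$, so we may assume $h\le2L$. Moving $h$ to the nearest tested value moves $ha$ by at most $2L$. That test succeeds, since $K+2L+1\le2K$. Hence, if all tests fail, Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:easy}
F(\hat\lambda)\le\frac{1+\epsilon}{1-\epsilon}P_e^* .
\end{equation}

For the rest of this section, suppose that a test succeeds, and fix its vector $\ell$. It is non-increasing, satisfies $0\le\ell_i\le2\lambda_i$, and takes at most $2LK+1$ values. Cut $\{1,\dots,n\}$ wherever $\ell$ changes. Cut it once more after the first index at which the partial sums of $\hat\lambda_i^2$ reach half their total. We call the resulting intervals \emph{classes}. Because of the extra cut, every class $I$ satisfies
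\begin{equation}\label{eq:half}
\|\lambda_{I^c}\|\ge\|\lambda\|/2-L-2 .
\end{equation}
Put $\bar\pi_i=\pi_i(\ell_i)$ and $\bar v_i=v_i(\ell_i)$. By \eqref{eq:der}, $\bar v_i\ge B^{-2}\epsilon\theta q$. Using Theorem~\ref{thm:order} and Corollary~\ref{cor:opt}, we can fix an even integer $R=(B/\epsilon)^{O(1)}$ that bounds the number of classes and each of
\[
\frac B\epsilon,\quad\|\ell-\lambda\|,\quad\|w^*-\ell\|,\quad\frac1{\bar v_i},\quad\frac1{\ell_i}\ (\text{for }\ell_i>0),\quad e^DM(w^*),\quad\frac{\beta e^{-D}}{P_e^*}.
\]
Let $\tau=R^{-C_1}$ and $k=\tau^{-4}$, where $C_1$ is a sufficiently large absolute integer. No exponent written as $R^{O(1)}$ in this section depends on $C_1$.

\subsection{Construction of the Subspace}

Let $I$ be a class with $|I|>2k$, and let $\ell_I$ be the value of $\ell$ on it. A \emph{core} of $I$ is an interval $J$ obtained by deleting at most $k$ nodes in total from the two ends of $I$. Every core satisfies
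\[
\sigma_J^2:=\sum_{i\in J}\bar v_i\ge k/R\ge4\tau^{-2}.
\]

\begin{definition}
A vector $z$ supported on a core $J$ is \emph{admissible} if $\|z\|_\infty\le\tau$ and $\sum_i\bar v_iz_i^2=1\pm\tau$, and in addition
\[
\sum_i\bar v_iz_i=0\pm\tau\ \ \text{if }\ell_I>0,\qquad\qquad z\ge0\ \ \text{if }\ell_I=0 .
\]
It is \emph{exact} if these conditions hold without the errors $\pm\tau$. Its \emph{drift} is $\dr(z)=\sum_iz_i(\bar\pi_i-\theta)$.
\end{definition}

\begin{lemma}\label{lem:dp}
For each core $J$ one can compute a rational vector $z^J$, in time polynomial in $1/\tau$ and the input length, with the following property. If $z$ is any exact vector on $J$, then $z^J$ is admissible and $\dr(z^J)\ge\dr(z)-\tau$.
\end{lemma}

\begin{proof}
Restrict the entries to multiples of $\tau/(10n)$ in $[-\tau,\tau]$, or in $[0,\tau]$ if $\ell_I=0$. Rounding an exact vector toward zero changes each of $\sum\bar v_iz_i^2$, $\sum\bar v_iz_i$ and $\dr(z)$ by at most $\tau/10$. Approximate each term of these sums by a multiple of $\tau/(10n)$, at a further cost of $\tau/10$ per sum. The first two approximate partial sums take polynomially many values. Dynamic programming therefore maximizes the approximate drift subject to the required approximate sums being within $\tau/5$ of their targets. A maximizer has the stated property. If there is no feasible vector, put $z^J=0$.
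\end{proof}

Let $\mathcal S$ be the subspace spanned by the indicator vectors of the classes, the vectors $z^J$ of all cores, and the unit vectors of the first $k$ and last $k$ nodes of each class. Its dimension is at most $R(2k+1+(k+1)^2)=(B/\epsilon)^{O(1)}$.

\subsection{Moving the Optimum into the Subspace}

The following procedure is used only in the analysis. It adapts Servedio's critical index \cite{Ser}, which also underlies \cite{DDDMS}, to the deviations of the weights from a class average.

Start from $w=w^*$, and treat the classes with $|I|>2k$ one after another. For a core $J$ of the current class, let
\[
c_J=\begin{cases}\sigma_J^{-2}\sum_{i\in J}\bar v_iw_i&\text{if }\ell_I>0,\\0&\text{if }\ell_I=0,\end{cases}
\qquad\quad s_J^2=\sum_{i\in J}\bar v_i(w_i-c_J)^2 .
\]
Begin with $J=I$. While $\max_{i\in J}|w_i-c_J|>\tau s_J$ and fewer than $k$ nodes have been deleted, delete an endpoint of $J$ that attains the maximum. Such an endpoint exists because $w$ still equals the monotone vector $w^*$ on $I$. Let $J,c,s$ be the final values. Replace $w$ by the vector $w'$ that agrees with $w$ outside $J$ and is given on $J$ by
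\[
w'_i=\begin{cases}c+sz^J_i&\text{if fewer than $k$ nodes were deleted (Case A)},\\ c&\text{if $k$ nodes were deleted (Case B)}.\end{cases}
\]

We have $s^2+(c-\ell_I)^2\sigma_J^2=\sum_{i\in J}\bar v_i(w_i-\ell_I)^2\le R^2$. Hence
\begin{equation}\label{eq:cs}
s\le R,\qquad|c-\ell_I|\le R/\sigma_J\le R\tau .
\end{equation}
If $s=0$, then $w'=w$. If $s>0$ and $\ell_I>0$, then $w_i'\ge1/R-2R\tau>0$ on $J$. If $s>0$ and $\ell_I=0$, then $z^J$ is nonnegative and nonzero in Case A, and the deleted nodes have positive weight in Case B. So $w'$ is always nonnegative and nonzero.

Each class is changed at most once. By \eqref{eq:cs}, all vectors of the procedure therefore lie within $R^{O(1)}$ of $\lambda$. By \eqref{eq:half}, Lemma~\ref{lem:conc} applies to them on every set that contains $I^c$.

\begin{lemma}\label{lem:replace}
There is $\eta=R^{O(1)}\tau^{2/5}$ such that every step satisfies
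\[
M(w')\le(1+\eta)M(w),\qquad F(w')\le F(w)+\eta\beta M(w).
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. The letter $\delta$ denotes bounds of the form $R^{O(1)}\tau$, which may change from line to line.

\medskip\noindent\emph{Case A.} We show that, jointly with the number of survivors in $J$, the old and new deviations have nearly the same Gaussian law. This is a conditional normal approximation in the spirit of H\'ajek \cite{Hajek}.

The vector $z^0$ with entries $(w_i-c)/s$ on $J$ is exact. Put $d_0=\dr(z^0)$. We run one computation for the two choices $(z,\rho)=(z^0,0)$ and $(z,\rho)=(z^J,\tau)$. Let $t$ equal $c+sz_i$ on $J$ and $w_i$ elsewhere, so that $t=w$ or $t=w'$ respectively. Let $N=\sum_{i\in J}Y_i$ if $\ell_I>0$, and $N=0$ otherwise. Define
\[
Z=\sum_{i\in J}z_i(Y_i-\bar\pi_i)+s-\rho,\qquad S=c(N-\theta|J|)+s(Z-s+d_0).
\]
Then $t_J\cdot X-S$ is the constant $s(\dr(z)-d_0+\rho)$. It is zero for the first choice, and nonnegative for the second by Lemma~\ref{lem:dp}. Put
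\[
\tilde M=\EE e^{-w_{J^c}\cdot X-S},\qquad g(y)=\EE_w\psi(w_{J^c}\cdot X+y).
\]
Changing measure as in \eqref{eq:tilt}, we obtain
\begin{equation}\label{eq:compare}
M(t)\le\tilde M,\qquad F(t)\le\PP[w_{J^c}\cdot X+S<0]=\tilde M\,\EE_t\,g(S),
\end{equation}
with equalities for the first choice. It remains to compare $\tilde M$ and $\EE_tg(S)$ between the two choices.

\smallskip\emph{Step 1: the normalizing factor and the moments.} For $i\in J$ let $y_i=t_i-\ell_I=c-\ell_I+sz_i$. By \eqref{eq:cs} and admissibility, $|y_i|\le2R\tau$ and
\[
\sum_{i\in J}\bar v_iy_i^2=(c-\ell_I)^2\sigma_J^2+s^2\pm\delta\le R^{O(1)}.
\]
Taylor expansion at $\ell_I$, using \eqref{eq:der}, gives
\begin{align*}
\Lambda_i(t_i)&=\Lambda_i(\ell_I)+(\theta-\bar\pi_i)y_i+\tfrac12\bar v_iy_i^2+O(\bar v_i|y_i|^3),\\
\pi_i(t_i)&=\bar\pi_i-\bar v_iy_i+O(\bar v_iy_i^2),\qquad v_i(t_i)=\bar v_i(1+O(|y_i|)).
\end{align*}
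By the first line, $\sum_{i\in J}\Lambda_i(t_i)+s\dr(z)$ is within $\delta$ of a number that does not depend on $z$. Since $\ln\EE e^{-S}$ differs from this expression by $s(\rho-d_0)$, both choices have
\begin{equation}\label{eq:Mtilde}
\tilde M=(1\pm\delta)M(w).
\end{equation}
By the second line, $Z$ has mean $0\pm\delta$ and variance $1\pm\delta$ under $\PP_t$. If $\ell_I>0$, put $N_0=\sum_{i\in J}\bar\pi_i-(c-\ell_I)\sigma_J^2$, which does not depend on $z$. Then
\[
|\EE_tN-N_0|\le R^{O(1)},\qquad\operatorname{Var}_tN=(1\pm\delta)\sigma_J^2,\qquad|\operatorname{Cov}_t(N,Z)|\le R^{O(1)},
\]
where the last bound uses Cauchy--Schwarz on $\sum\bar v_i|y_iz_i|$. Since $1/\sigma_J\le\tau$, the pair $((N-N_0)/\sigma_J,\,Z)$ has mean within $\delta$ of zero and covariance matrix within $\delta$ of the identity.

\smallskip\emph{Step 2: the joint law.} Suppose $\ell_I>0$. Let $|\alpha|\le\pi$, $|\xi|\le1/(2\tau)$ and $Q_0=\sigma_J^2\alpha^2+\xi^2$. The numbers $b_i=\alpha+\xi z_i$ satisfy $|b_i|\le\min\{4,2\tau\sqrt{Q_0}\}$, and Step 1 gives $\sum_{i\in J}v_i(t_i)b_i^2=(1\pm\delta)Q_0$. The means contribute a phase of size at most $\delta\sqrt{Q_0}$. By Lemma~\ref{lem:char},
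\[
\big|\EE_te^{\ii\alpha(N-N_0)+\ii\xi Z}-e^{-Q_0/2}\big|\le\delta e^{-Q_0/80}.
\]
For an integer $m$, let $\kappa_m$ be the value at $m$ of the normal density with mean $N_0$ and variance $\sigma_J^2$. We apply Fourier inversion in $\alpha\in[-\pi,\pi]$. Extending the Gaussian integral to the whole line costs $O(\sigma_J^{-2}e^{-\xi^2/2})$, so
\[
\big|\EE_t[\mathbf 1\{N=m\}e^{\ii\xi Z}]-\kappa_me^{-\xi^2/2}\big|\le\delta\sigma_J^{-1}e^{-\xi^2/80}.
\]
Let $\Phi$ be the standard normal measure. Lemma~\ref{lem:smooth} with $\Xi=1/(2\tau)$ gives, for every bounded interval $A$,
\begin{equation}\label{eq:joint}
\big|\PP_t[N=m,\ Z\in A]-\kappa_m\Phi(A)\big|\le\delta(1+|A|)/\sigma_J .
\end{equation}
If $\ell_I=0$, the same argument with $\alpha=0$ gives $|\PP_t[Z\in A]-\Phi(A)|\le\delta(1+|A|)$.

\smallskip\emph{Step 3: the test function.} By Lemma~\ref{lem:conc}, $0\le g\le g_0$ with $g_0=R^{O(1)}\beta$. The function $e^{-y}g(y)$ is non-increasing. Hence, on an interval of length $a$, the positive variation of $g$ is at most $ag_0$, and its total variation is at most $(2a+1)g_0$.

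Let $\omega=\tau^{-1/5}$ and suppose $\ell_I>0$. By Chebyshev's inequality, the outcomes with $|Z|>\omega$ or $|N-N_0|>\omega\sigma_J$ contribute $O(g_0\omega^{-2})$ to $\EE_tg(S)$. There remain $O(\omega\sigma_J)$ values of $N$. For each of them, $g(S)$ is the same function of $Z\in[-\omega,\omega]$ for both choices. This function is a difference of two nonnegative monotone functions bounded by $O(R\omega g_0)$, and their superlevel sets are intervals of length at most $2\omega$. By \eqref{eq:joint}, the two values of $\EE_tg(S)$ therefore differ by at most
\[
O(g_0\omega^{-2})+O(\omega\sigma_J)\cdot O(R\omega g_0)\cdot\delta\omega/\sigma_J\le R^{O(1)}\tau^{2/5}\beta .
\]
If $\ell_I=0$, the same bound holds with the single value $N=0$. Together with \eqref{eq:compare} and \eqref{eq:Mtilde}, this settles Case A.

\medskip\noindent\emph{Case B.} Here the deleted nodes make it unlikely that the sum is close enough to zero for the deviations on $J$ to matter.

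For $0\le j<k$, let $c_j,s_j$ be the values after $j$ deletions, and let $i_j$ be the next node deleted. Put $s_k=s$. The deletion rule gives $s_{j+1}^2\le(1-\tau^2/R)s_j^2$. In particular, $s\le Re^{-k\tau^2/(2R)}\le\tau$.

Let $r_j=|w_{i_j}-c|$. By Cauchy--Schwarz, $|c-c_j|\le s_j/\sigma_J\le\tau s_j/2$. Since $\tau s_j<|w_{i_j}-c_j|\le\sqrt R\,s_j$, we get
\[
\tau s_j/2\le r_j\le2\sqrt R\,s_j .
\]
Select the $2/\tau$ nodes $i_j$ for which $j$ is a multiple of $\tau^{-3}/2$. From one selected node to the next, $s_j$ is multiplied by at most $e^{-1/(4R\tau)}\le\tau/(12\sqrt R)$, so $r_j$ is multiplied by at most $1/3$. At most $R^2$ of these nodes have $|w_i-\ell_I|>1$. Let $H$ consist of $1/\tau$ of the others. Then $v_i(w_i)\ge1/(eR)$ for $i\in H$, so every outcome of $(Y_i)_{i\in H}$ has $\PP_{w'}$-probability at most $e^{-1/(eR\tau)}$.

By the geometric decay, the sums of $w_i-c$ over distinct subsets of $H$ differ by at least $\tau s/4$. Let $A$ be a half-open interval of length $\tau s/4$. For each number of survivors in $H$, at most one outcome puts $w_H\cdot X$ in $A$. Thus
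\[
\PP_{w'}[w_H\cdot X\in A]\le(1+1/\tau)e^{-1/(eR\tau)} .
\]
For $w_H\cdot X+w_{I^c}\cdot X$ to lie in $A$, the second term must lie in a fixed interval of length $R^{O(1)}/\tau$. By Lemma~\ref{lem:conc} and independence,
\begin{equation}\label{eq:anti}
\PP_{w'}[w_H\cdot X+w_{I^c}\cdot X\in A]\le R^{O(1)}\tau^{-2}e^{-1/(eR\tau)}\beta\le\tau^2\beta .
\end{equation}

Let $u=w-w'$ and $\zeta=u\cdot X$. The vector $u$ is supported on $J$, and $\|u\|\le\sqrt R\,s$. If $i\in J$ and $\mu_i>0$, then $\lambda_i=0$, so $\ell_I=0$ and $u_i=w_i\ge0$. Therefore
\[
\EE_{w'}\zeta=\sum_iu_i\big(\pi_i(w'_i)-\pi_i(\lambda_i)\big)-\mu\cdot u\le\|u\|\,\|w'-\lambda\|\le R^{O(1)}s .
\]
Jensen's inequality gives $M(w)/M(w')=\EE_{w'}e^{-\zeta}\ge e^{-\delta}$, which is the first claim.

The variance of $\zeta$ is at most $\|u\|^2$, so $\zeta_+=\max\{\zeta,0\}$ satisfies $\EE_{w'}\zeta_+\le R^{O(1)}s$. Moreover,
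\[
F(w')-F(w)\le\PP[-\zeta\le w'\cdot X<0]\le M(w')\,\PP_{w'}[-\zeta\le w'\cdot X<0].
\]
Condition on the nodes of $I\setminus H$, which determine $\zeta$. Cover $[-\zeta,0)$ by at most $1+4\zeta_+/(\tau s)$ half-open intervals of length $\tau s/4$, and apply \eqref{eq:anti} to their translates. After averaging, the last probability is at most $\delta\beta$. This gives the second claim.
\end{proof}

\begin{corollary}\label{cor:sub}
There is a nonzero $w^\circ\ge0$ in $\mathcal S$ with $F(w^\circ)\le(1+\epsilon)P_e^*$, $\|w^\circ-\lambda\|\le R^{O(1)}$ and $\mu\cdot w^\circ\le R$.
\end{corollary}

\begin{proof}
Choose $C_1$ so that $\eta\le R^{-4}/2$, and let $w^\circ$ be the last vector of the procedure. It lies in $\mathcal S$ by construction. There are at most $R$ steps, so $M\le2Re^{-D}$ throughout. Hence
\[
F(w^\circ)\le P_e^*+2R^2\eta\beta e^{-D}\le(1+2R^3\eta)P_e^*\le(1+\epsilon)P_e^* .
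\]
By Lemma~\ref{lem:tilt}, $\mu\cdot w^\circ\le\ln(2R)\le R$.
\end{proof}

\section{The Approximation Scheme}

We search $\mathcal S$ by minimizing the number of failures on a random sample. The sample is drawn from a rare event that contains almost all failures of every candidate.

\subsection{The Sampled Optimization Problem}

Keep the setting of Section~\ref{sec:sub}, with a successful test, and let $d=\dim\mathcal S$. Fix an integer $R_1=(B/\epsilon)^{O(1)}$ that is at least $R$ and $\|w^\circ-\hat\lambda\|$. Compute a rational orthogonal basis $f_1,\dots,f_d$ of $\mathcal S$ with $1\le\|f_j\|\le2$, and put
\[
\mathcal P=\big\{w\in\mathcal S:\ w\ge0,\ \ \textstyle\sum_iw_i>0,\ \ \mu\cdot w\le R_1,\ \ |f_j\cdot(w-\hat\lambda)|\le2R_1\text{ for all }j\big\}.
\]
Then $w^\circ\in\mathcal P$. Every $w\in\mathcal P$ has $\|w-w^\circ\|\le4R_1\sqrt d$, and so $\|w-\lambda\|\le R_2:=6R_1d$.

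\begin{lemma}\label{lem:event}
One can compute integers $y=(B/\epsilon)^{O(1)}$ and $\Theta=2^{(B/\epsilon)^{O(1)}}$ such that the event $\mathcal A=\{\hat\lambda\cdot X\le y+1\}$ satisfies $\PP[\mathcal A]\le\Theta P_e^*$ and
\[
\PP[w\cdot X<0,\ \mathcal A^c]\le\epsilon P_e^*\qquad\text{for all }w\in\mathcal P .
\]
\end{lemma}

\begin{proof}
We always have $|\hat\lambda\cdot X-\lambda\cdot X|\le1$. Let $u=w-\lambda$. If $w\cdot X<0$ and $\mathcal A$ does not occur, then $-u\cdot X>y$. Hence
\[
\PP[w\cdot X<0,\ \mathcal A^c]\le\EE\big[\psi(w\cdot X)e^{-w\cdot X-u\cdot X-y}\big]=e^{-y}M(\lambda+2u)\,\EE_{\lambda+2u}\psi(w\cdot X).
\]
By \eqref{eq:der}, $\ln M(\lambda+2u)\le-D+2\mu\cdot w+\|u\|^2/2$. By Lemma~\ref{lem:conc}, the right side above is therefore at most $e^{-y+2R_1+R_2^2/2}R_2^{O(1)}\beta e^{-D}$. This is at most $\epsilon P_e^*$ for a suitable positive integer $y=O(R_2^2)$. Finally,
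\[
\PP[\mathcal A]\le\PP[\lambda\cdot X<y+3]=e^{y+3-D}\,\EE_\lambda\psi(\lambda\cdot X-y-3)\le e^{y+3}B^{O(1)}P_e^*,
\]
by Lemma~\ref{lem:conc} and Theorem~\ref{thm:order}.
\end{proof}

Draw independent samples $X^{(1)},\dots,X^{(m)}$ from $\PP[\,\cdot\mid\mathcal A]$, and consider
\[
S1:\qquad\text{minimize}\ \ \#\{j:w\cdot X^{(j)}<0\}\qquad\text{subject to}\ \ w\in\mathcal P .
\]

\subsection{Accuracy and Running Time}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes rational $p_1,\dots,p_n\in(0,1)$, $T>1$ and $\epsilon\in(0,1)$, and returns a rational allocation $x\ge0$ with $\sum_ix_i=T$. With probability at least $3/4$,
\[
P_e(x)\le(1+\epsilon)P_e^* .
\]
The running time is $2^{(B/\epsilon)^{O(1)}}$ times a polynomial of absolute degree in the input length, where $B=2T/(1-\max_ip_i)$.
\end{theorem}

\begin{proof}
Assume first that $\epsilon\le1/10$. Discard nodes and run the tests as in Section~\ref{sec:sub}. If all tests fail, take $\hat w=\hat\lambda$ and use \eqref{eq:easy}. Otherwise construct $\mathcal S$ and $\mathcal P$, and let $\hat w$ solve $S1$. Return $T\hat w/\|\hat w\|_1$.

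\smallskip\emph{Accuracy.} The events $\{w\cdot X<0\}$ with $w\in\mathcal S$ form a class of VC dimension at most $d$. By the Vapnik--Chervonenkis theorem \cite{VC}, for $m=(d\Theta/\epsilon)^{O(1)}$ the following holds with probability at least $0.9$: all their empirical frequencies are within $\epsilon/\Theta$ of their conditional probabilities. In that case Lemma~\ref{lem:event} and Corollary~\ref{cor:sub} give
\[
F(\hat w)\le\PP[\hat w\cdot X<0,\ \mathcal A]+\epsilon P_e^*\le F(w^\circ)+\frac{2\epsilon}{\Theta}\PP[\mathcal A]+\epsilon P_e^*\le(1+4\epsilon)P_e^* .
\]
Including the discarded nodes, the ratio is at most $(1+4\epsilon)/(1-\epsilon)$ in both branches. Running the algorithm with $\epsilon/10$ in place of $\epsilon$ gives the stated bound.

\smallskip\emph{Sampling.} The partial sums of $\hat\lambda_iY_i$ take $O(n^2L)$ values. As in Dyer's knapsack sampler \cite{Dyer}, dynamic programming computes the probability of $\mathcal A$ given each partial sum, and the $Y_i$ can then be drawn one at a time. All these probabilities are rational numbers of polynomial length. We simulate the draws with fair bits, allowing a total variation error of $0.01$ for the whole sample.

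\smallskip\emph{Solving $S1$.} For $j=1,\dots,m$, list the failure patterns on the first $j$ samples that are realized by some $w\in\mathcal P$. By Sauer's lemma there are at most $(j+1)^d$ of them. Each pattern has two possible extensions to the next sample. Testing an extension means solving a system of strict and weak rational linear inequalities, which takes polynomial time and yields a rational solution. The best pattern in the last list gives $\hat w$.

Since $m^{O(d)}=2^{(B/\epsilon)^{O(1)}}$, and all other steps are polynomial in $m$, $B/\epsilon$ and the input length, the time bound follows.
\end{proof}

\section{Two Examples}

\emph{Random reliabilities.} Fix $T>1$ and $q_0>0$. Draw the $p_i$ independently from a fixed density on $(0,1-q_0)$ that gives positive mass to $(1/T,1)$. Then $B$ is bounded, and all $\lambda_i$ are at most $L_0=\ln(2T/q_0)$. Fix $K$. By the law of large numbers and equicontinuity, $n^{-1}\dist(\lambda,h\mathbb Z^n)^2$ converges almost surely, uniformly in $h\in[1/K,2L_0]$, to a positive continuous function. For $h\ge2L_0$ the distance equals $\|\lambda\|$. The instance is thus eventually $K$-nonlattice for every $K$. By Theorem~\ref{thm:exact}, almost surely
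\[
P_e^*=(1+o(1))\frac{e^{-D}}{\sqrt{2\pi V}},
\]
and the closed-form allocation $T\lambda/\|\lambda\|_1$ is optimal within a factor $1+o(1)$.

\emph{Equal reliabilities.} The non-lattice condition cannot be dropped. Let $T=2$, $n=2m+1$ and $p_i=p$ for a fixed $p\in(1/2,1)$. Let $b_m$ be the probability that exactly $m$ of $2m$ nodes survive. Spreading evenly over $2m$ nodes fails with probability
\[
(1+o(1))\,b_m\sum_{j\ge1}\Big(\frac{1-p}{p}\Big)^j=(1+o(1))\,b_m\frac{1-p}{2p-1}.
\]
The closed-form allocation spreads evenly over all $n$ nodes, and its failure probability is larger by exactly $(1-p)b_m$. The ratio of the two tends to $2p>1$. So the exact minimizer of the Chernoff bound can lose a constant factor as $n\to\infty$, a loss that Theorem~\ref{thm:main} reduces to $1+\epsilon$.

\begin{thebibliography}{99}

\bibitem{LDH} D.~Leong, A.~G. Dimakis, and T.~Ho. Distributed storage allocations. \emph{IEEE Trans. Inf. Theory}, 58(7), 2012. arXiv:1011.5287.

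\bibitem{NCD} V.~Ntranos, G.~Caire, and A.~G. Dimakis. Allocations for heterogenous distributed storage. arXiv:1202.1596, 2012.

\bibitem{DDDMS} C.~Daskalakis, A.~De, I.~Diakonikolas, A.~Moitra, and R.~A. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. In \emph{Proc. SODA}, pages 628--644, 2014. arXiv:1307.3621.

\bibitem{LY} J.~Li and W.~Yuan. Stochastic combinatorial optimization via Poisson approximation. In \emph{Proc. STOC}, 2013. arXiv:1211.1149.

\bibitem{De} A.~De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In \emph{Proc. SODA}, 2018. arXiv:1712.00918.

\bibitem{LS} J.~Li and T.~Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

\bibitem{DFM} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3, 1992.

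\bibitem{GGM} D.~Gatzouras, A.~Giannopoulos, and N.~Markoulakis. Lower bound for the maximal number of facets of a 0/1 polytope. \emph{Discrete Comput. Geom.}, 34, 2005.

\bibitem{BP} S.~Brazitikos and M.~Pafis. Many facets in random polytopes from product and log-concave measures. arXiv:2608.26692, 2026.

\bibitem{Shev} I.~G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics}, 82, 2010.

\bibitem{Feige} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem{Vaaler} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12, 1985.

\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.

\bibitem{Ser} R.~A. Servedio. Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity}, 16, 2007.

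\bibitem{Hajek} J.~H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\bibitem{Dyer} M.~Dyer. Approximate counting by dynamic programming. In \emph{Proc. STOC}, 2003.

\end{thebibliography}

\end{document}
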